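# Average Derivative Estimation under One-Sided Curvature Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$N$ theory for the density weighted average derivative estimator (ADE) rests on higher order differentiability, whereas economic models more often deliver convexity or concavity. We consider $k$ regressors whose density has exponential tails and curvature bounded from above only, a Lipschitz conditional mean with curvature bounded from below only, and sub-exponential errors. Both functions may have kinks. The minimax rate is shown to be $N^{-1/2}$ for $k\le3$ and, up to a logarithmic factor, $N^{-(5k+18)/((k+4)(k+6))}$ for $k\ge4$. The lower bound already holds for log-concave densities and convex conditional means. Convexity is therefore worth strictly less than two bounded derivatives. The rate is attained by a kernel estimator whose bandwidth matrix is estimated and varies with location. For $k\le3$ this estimator is asymptotically normal with the classical ADE variance. For $k\ge3$ no second order U-statistic with a non-random kernel attains the minimax rate. For the average density in the same model, the parametric rate is attainable if and only if $k\le7$.

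**Keywords:** Density weighted average derivative, shape restrictions, log-concavity, minimax rate, variable bandwidth.

**JEL Classification:** C14.

## 1. Introduction

Average derivatives of a conditional mean summarize marginal effects, enter tests of the law of demand (Härdle, Hildenbrand and Jerison, 1991), and identify index coefficients up to scale. The density weighted version of Powell, Stock and Stoker (1989), hereafter PSS, is convenient because its estimator has no random denominator.

The asymptotic theory of this estimator is well developed. PSS obtained root-$N$ normality with higher order kernels, and Powell and Stoker (1996) derived the optimal bandwidth. Newey, Hsieh and Robins (2004) lowered the smoothness requirements with twicing kernels. Cattaneo, Crump and Jansson (2014) and Cattaneo, Farrell, Jansson and Masini (2023) studied small bandwidths.

Schafgans and Zinde-Walsh (2007, 2010) objected that the density smoothness assumed in this literature has neither theoretical nor empirical support. They showed that without it the PSS estimator can lose the parametric rate, and they proposed combining kernels and bandwidths. Their objection raises a further question. Economic theory does supply restrictions, typically log-concavity of distributions (Bagnoli and Bergstrom, 2005) and convexity or concavity of response functions. Can restrictions of this kind take the place of smoothness?

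We answer this question in a model where the curvature of the density is bounded from above and that of the conditional mean is bounded from below. The other assumptions are exponential tail bounds and a Lipschitz condition on the conditional mean. Define

$$
\rho_\delta=\frac{5k+18}{(k+4)(k+6)},\qquad \rho_\vartheta=\frac{7k+24}{(k+4)(k+6)}. \tag{1}
$$

The minimax rate for the average derivative is $N^{-\min(1/2,\rho_\delta)}$. For the average density, which PSS use to rescale their estimator, it is $N^{-\min(1/2,\rho_\vartheta)}$. The rates are exact when parametric and hold up to a power of $\log N$ otherwise. The parametric rate is thus available exactly for $k\le3$ and $k\le7$, respectively.

One might have expected different thresholds. Lipschitz convex functions on a cube have the same order of metric entropy as functions with two bounded derivatives (Bronshtein, 1976), and with compact support two bounded derivatives give the parametric rate up to $k=4$ and $k=8$. The analogy fails here. A convex function can contain many kinks that are individually undetectable and jointly move the average derivative. This happens in the interior of the support, so it differs from the boundary effect that slows log-concave density estimation (Kim and Samworth, 2016).

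Our estimator first fits a convex function to the data and then derives from the fit a bandwidth matrix at every point. Some such use of the data is necessary. With three regressors, no kernel, bandwidth or linear combination fixed in advance is uniformly root-$N$ consistent in mean square, while the new estimator is.

The closest earlier results concern quadratic and related functionals. Bickel and Ritov (1988), Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) treat smoothness classes, and we follow the last of these in comparing two mixtures cell by cell. Cai and Low (2005) showed that quadratic estimators can have suboptimal rates over sparse Besov bodies. Lewis, Feng, Reeve, Xu and Samworth (2025) estimate the score of a univariate density under shape restrictions. We know of no earlier determination of the minimax exponent for either of our functionals under multivariate curvature restrictions. The devices that we borrow are credited where they appear.

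Section 2 states the assumptions. Section 3 constructs the estimator and gives its properties, and Section 4 gives the lower bounds. Section 5 concludes, and the proofs are in the Appendix.

## 2. General set-up and assumptions

Let $z_i=(y_i,x_i^T)^T$, $i=1,\dots,N$, be a random sample with $y\in\mathbb R$ and $x\in\mathbb R^k$. Write $f$ for the density of $x$ and $g(x)=E(y|x)$. The parameters are

$$
\delta=E[f(x)\nabla g(x)]=-2E[y\nabla f(x)],\qquad \vartheta=E f(x).
$$

For a function $w$ that need not be differentiable, $D^2w\le L$ means that $w-L|x|^2/2$ is concave, and $D^2w\ge-L$ means that $w+L|x|^2/2$ is convex. The closed ball of radius $s$ about the origin is $B_s$.

**Assumption 1.** *On $\mathbb R^k$, $D^2f\le L$ and $f(x)\le Le^{-|x|/L}$.*

Since $0\le f(x+h)\le f(x)+\nabla f(x)^Th+L|h|^2/2$ for all $h$, we have $|\nabla f|^2\le2Lf$ almost everywhere. In particular $f$ is Lipschitz. Conversely, a continuous log-concave density with $|\nabla f|^2\le Lf$ satisfies $D^2f\le L$.

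Normal, logistic and Laplace densities are included. The assumption is preserved under mixing, so multimodal densities are included too. Densities that jump or vanish linearly at the edge of their support are excluded.

**Assumption 2.** *On $\mathbb R^k$, $D^2g\ge-L$, $g$ is $L$-Lipschitz, and $|g(0)|\le L$.*

This covers every convex Lipschitz function, for some $L$. Concave functions are covered by changing the sign of $y$.

**Assumption 3.** *$E[\exp(|y-g(x)|/L)\,|\,x]\le2$.*

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3. For suitable $L$ it contains the Tobit designs with normal mixture regressors in Schafgans and Zinde-Walsh (2007).

Lower bounds will be proved for a subset $\mathcal P_*\subset\mathcal P$. In it, $y$ is binary, $f$ is log-concave with support $B_1$, $g$ is convex, and both functions are infinitely differentiable.

Finally, put

$$
\psi_\delta(z)=2\{f(x)\nabla g(x)-(y-g(x))\nabla f(x)\}-2\delta,\qquad \psi_\vartheta(z)=2\{f(x)-\vartheta\}.
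$$

The matrix $\Sigma=E\psi_\delta\psi_\delta^T$ is the asymptotic variance obtained by PSS under high order smoothness. It is the efficiency bound of the unrestricted model (see Newey, 1994).

## 3. Average density weighted derivative estimator

The construction has four steps and does not use $L$.

*Reduction to two functions of the same shape.* Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to one on $B_{1/2}$ and to zero outside $B_{3/4}$. With $R=(\log N)^2$, set

$$
\bar x_i=x_i/R,\qquad U_i=R^{-k-5}\chi(\bar x_i),\qquad V_i=(R^2-y_i)U_i .
$$

Then $E[U_i\phi(\bar x_i)]=\int u\phi$ and $E[V_i\phi(\bar x_i)]=\int v\phi$ for bounded $\phi$, where

$$
u(x)=R^{-5}\chi(x)f(Rx),\qquad v(x)=\{R^2-g(Rx)\}u(x).
$$

For large $N$, both functions are non-negative and satisfy $D^2u\le1$, $D^2v\le1$. Apart from negligible tail terms, $\delta=2R^{k+9}\int v\nabla u$ and $\vartheta=R^{k+10}\int u^2$.

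*Pilot fit.* The sum $q=u+v$ belongs to

$$
\mathcal S=\{w\ge0:\ w=0\text{ outside }B_1,\ D^2w\le2\}.
$$

Members of $\mathcal S$ satisfy $|\nabla w|^2\le4w$, and hence $w\le1$ and $|\nabla w|\le2$. Let $\mathcal S_N\subset\mathcal S$ be a finite $N^{-1}$-net in the supremum norm. Let $\mathcal F$ be the family of ellipsoids $a+TB_1$ for which the entries of the vector $a$ and the matrix $T$ are multiples of $N^{-2}$ in $[-3,3]$.

Split the sample into halves $I_1,I_2$ of sizes $n_1=\lfloor N/2\rfloor$ and $n_2=N-n_1$. With $\lambda=(\log N)/N$ and $|\mathcal E|$ denoting volume, define

$$
\hat q\in\arg\min_{w\in\mathcal S_N}\ \max_{\mathcal E\in\mathcal F}\ 
\frac{\left|\int_{\mathcal E}w-n_1^{-1}\sum_{i\in I_1}(U_i+V_i)1(\bar x_i\in\mathcal E)\right|}{\sqrt{\lambda|\mathcal E|}+\lambda}. \tag{2}
$$

This is a multiscale fit of the kind studied by Nemirovski (2000) and Dümbgen (2003).

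*Bandwidth matrix.* Let $F$ be convex on $\mathbb R^k$ and 20-Lipschitz on $B_4$, and let $0<t\le1/2$. With $F^*(p)=\max_{x\in B_3}\{p^Tx-F(x)\}$, define

$$
\Phi(x)=\log\int_{|p|\le21}\exp\left\{\frac{p^Tx-F^*(p)}{t}\right\}dp+\frac{|x|^2}{2t},\qquad H_{F,t}(x)=D^2\Phi(x). \tag{3}
$$

The matrix $H_{F,t}(x)$ determines an ellipsoid around $x$ on which $F$ is nearly affine. We use two properties of logarithmic Laplace transforms from convex geometry: a bound on the integral of the Hessian determinant (Klartag, 2006) and self-concordance (Bubeck and Eldan, 2019).

Take $\hat F=|x|^2-\hat q$, $t=N^{-2/(k+4)}$ and $H=H_{\hat F,t}$, and put

$$
\tau(x)=t\operatorname{tr}H(x),\qquad b(x)=b_0\tau(x)^\beta,\qquad b_0=t^{k/(2k+12)},\qquad\beta=\frac{k}{4k+16}. \tag{4}
$$

The bandwidth matrix at $x$ is $M(x)^{-1/2}$, where $M=H/b^2$.

*The estimator.* Let $K\ge0$ be smooth, vanish on $[1,\infty)$ and satisfy $\int_{\mathbb R^k}K(|x|^2)dx=1$. Define

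$$
\begin{aligned}
\kappa(x,x')&=\{\det M(x)\}^{1/2}K\big((x'-x)^TM(x)(x'-x)\big),\\
\Gamma(x,x')&=\kappa(x,x')+\kappa(x',x)-\int\kappa(\xi,x)\kappa(\xi,x')\,d\xi .
\end{aligned}
$$

For constant $M$, $\Gamma$ is the twicing kernel of Newey, Hsieh and Robins (2004). With $\nabla_1$ the gradient in the first argument, let

$$
T_\delta=\frac{-1}{n_2(n_2-1)}\sum_{i\ne j\in I_2}U_iV_j\nabla_1\Gamma(\bar x_i,\bar x_j),\qquad
T_\vartheta=\frac{1}{n_2(n_2-1)}\sum_{i\ne j\in I_2}U_iU_j\Gamma(\bar x_i,\bar x_j).
$$

Let $T'_\delta,T'_\vartheta$ be the same statistics with the roles of the halves exchanged. The estimators are

$$
\hat\delta_N=2R^{k+9}\,\frac{n_2T_\delta+n_1T_\delta'}{N},\qquad
\hat\vartheta_N=R^{k+10}\,\frac{n_2T_\vartheta+n_1T'_\vartheta}{N}.
$$

**Theorem 1.** *There are positive constants $C,c,N_0$, depending only on $k$ and $L$, such that under Assumptions 1–3 and for $N\ge N_0$,*

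$$
\begin{aligned}
E\Big|\hat\delta_N-\delta-\frac1N\sum_i\psi_\delta(z_i)\Big|^2&\le C(\log N)^CN^{-2\rho_\delta}+CN^{-1-c},\\
E\Big|\hat\vartheta_N-\vartheta-\frac1N\sum_i\psi_\vartheta(z_i)\Big|^2&\le C(\log N)^CN^{-2\rho_\vartheta}+CN^{-1-c}.
\end{aligned}
$$

*In particular:*

(a) *If $k\le3$, the root mean squared error (RMSE) of $\hat\delta_N$ is $O(N^{-1/2})$ uniformly over $\mathcal P$, and $\sqrt N(\hat\delta_N-\delta)\xrightarrow{d}\mathcal N(0,\Sigma)$.*

(b) *If $k\ge4$, the RMSE is $O((\log N)^CN^{-\rho_\delta})$ uniformly over $\mathcal P$.*

(c) *The same statements hold for $\hat\vartheta_N$ in the ranges $k\le7$ and $k\ge8$, with variance $E\psi_\vartheta^2$ and exponent $\rho_\vartheta$.*

**Proof.** See Appendix.

## 4. Limits on the attainable rate

The exponents in Theorem 1 cannot be improved, even under exact log-concavity and convexity.

**Theorem 2.** *There is $L_0(k)$ such that for $L\ge L_0(k)$, some $c>0$ and all large $N$,*

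$$
\inf_T\sup_{\mathcal P_*}E|T-\delta|\ge cN^{-\min(1/2,\rho_\delta)},\qquad
\inf_T\sup_{\mathcal P_*}E|T-\vartheta|\ge cN^{-\min(1/2,\rho_\vartheta)},
$$

*where the infima are over all estimators. Consequently, over $\mathcal P_*$ and over $\mathcal P$, a uniform RMSE of order $N^{-1/2}$ is attainable for $\delta$ if and only if $k\le3$, and for $\vartheta$ if and only if $k\le7$.*

**Proof.** See Appendix.

Call $T$ a *fixed kernel estimator* if $T=\binom N2^{-1}\sum_{i<j}W_N(z_i,z_j)$ for a non-random symmetric function $W_N$ with finite second moments. This includes the PSS estimator with any kernel, symmetric or not, and any non-random bandwidth. It also includes all linear combinations of such estimators with non-random weights. It does not include combinations with estimated weights, to which Theorem 2 still applies.

**Theorem 3.** *Let $k\ge3$ and $L\ge L_0(k)$. There is $c>0$ such that, for all large $N$, every fixed kernel estimator has maximal RMSE over $\mathcal P_*$ at least $cN^{-4/(k+6)}$ for $\delta$, and at least $cN^{-6/(k+6)}$ for $\vartheta$.*

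**Proof.** See Appendix.

For comparison, suppose that $f$ has compact support and that $f$ and $g$ have two bounded derivatives. A twicing kernel with constant bandwidth $h$ then has bias $O(h^3)$ for $\delta$, by the identity (A.4) below, and variance $O(N^{-1}+N^{-2}h^{-k-2})$. This gives the exponent $\min\{1/2,6/(k+8)\}$. For $\vartheta$ the bias is $O(h^4)$ and the exponent is $\min\{1/2,8/(k+8)\}$.

**Table 1: Exponents of the rate of convergence**

| Parameter | $k$ | Fixed kernels over $\mathcal P$ (at most) | Minimax over $\mathcal P$ | Two bounded derivatives (attained) |
|---|---|---|---|---|
| $\delta$ | 3 | 0.444 | 0.500 | 0.500 |
| $\delta$ | 4 | 0.400 | 0.475 | 0.500 |
| $\delta$ | 5 | 0.364 | 0.434 | 0.462 |
| $\vartheta$ | 7 | 0.462 | 0.500 | 0.500 |
| $\vartheta$ | 8 | 0.429 | 0.476 | 0.500 |
| $\vartheta$ | 9 | 0.400 | 0.446 | 0.471 |

Informally, the three columns arise as follows. A kink with a slope change of order one produces a bias of order $h^2$ for $\delta$ when the kernel ignores it. The pilot locates such kinks, and the bandwidth matrix narrows across them. The pilot cannot see a kink whose extent and slope change are both of order $\ell=N^{-1/(k+4)}$, and there is room for one of these in every cell of side $\ell$. Together they leave a bias of order $\ell h^2$, which lies between $h^3$ and $h^2$. Equating it with the standard deviation $N^{-1}h^{-(k+2)/2}$ gives $N^{-\rho_\delta}$.

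## 5. Conclusions

Under Assumptions 1–3, one-sided curvature bounds give the classical limit distribution of the ADE with up to three regressors, although neither the density nor the conditional mean need be everywhere differentiable. With four or more regressors no estimator has the parametric rate uniformly, and the best exponent is $\rho_\delta$. It is strictly smaller than the exponent available with two bounded derivatives.

We have not determined whether the logarithmic factor in the nonparametric range is needed. The upper bound does not cover log-concave densities that jump or vanish linearly at the boundary. The estimator was designed to establish the rate, and a computationally convenient version remains to be developed.

## 6. Appendix

The proof of Theorem 1 relies on Lemmas 1–3, and those of Theorems 2 and 3 on Lemmas 4 and 5. Constants $C,c>0$ depend only on $k$, $L$ and the fixed auxiliary functions, and $N$ is large. We write $\operatorname{av}_{\mathcal E}$ for the Lebesgue average over $\mathcal E$. Bounds on gradients hold almost everywhere.

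Two standard facts are used.

**(F1)** If $\xi$ is a centered linear function of a log-concave random vector, then $E\xi^4\le C_0^2(E\xi^2)^2$ for a universal constant $C_0\ge1$ (see Lovász and Vempala, 2007, Section 5).

**(F2)** If $F$ is convex on $B_1$, then $\sup_{B_{1/2}}|F|\le C\operatorname{av}_{B_1}|F|$. A convex function bounded in absolute value by $\eta$ on $B_{1/2}$ is $C\eta$-Lipschitz on $B_{1/3}$, and its Hessian is a positive semidefinite matrix measure (Evans and Gariepy, 1992, Section 6.3). Integrating the Laplacian against a cutoff shows that this measure has mass at most $C\eta$ on $B_{1/3}$.

We first verify the properties of $u$ and $v$. If $w_1,w_2\ge0$ are Lipschitz and $D^2w_i\le L_i$, expansion of the second difference of the product gives

$$
D^2(w_1w_2)\le L_1\sup w_2+L_2\sup w_1+2\operatorname{Lip}(w_1)\operatorname{Lip}(w_2).
$$

On $B_1$ we have $0\le R^2-g(Rx)\le2R^2$. Hence $D^2u\le CR^{-3}\le1$ and $D^2v\le CR^{-1}\le1$. Therefore

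$$
F_1=|x|^2/2-u,\qquad F_2=|x|^2/2-v,\qquad F_0=F_1+F_2=|x|^2-q
$$

are convex. The density $\bar f$ of $\bar x_i$ is at most $LR^k$, and $|U_i|+|V_i|\le R^{-k-5}(2R^2+|y_i-g(x_i)|)$. Assumption 3 then gives

$$
\bar f(x)\,E[(|U_i|+|V_i|)^j\,|\,\bar x_i=x]\le j!\,1(x\in B_1),\qquad j\ge1. \tag{A.1}
$$

**Lemma 1.** *Let $H=H_{F,t}$ be as in (3). Put $\|h\|_x^2=h^TH(x)h$, $\mathcal E(x,s)=\{x':\|x'-x\|_x\le s\}$ and $r=1/(2C_0)$. Then:*

(a) *$t^{-1}I\le H\le Ct^{-2}I$, and the derivative of $H$ in direction $h$ lies between $-C_0\|h\|_xH(x)$ and $C_0\|h\|_xH(x)$.*

(b) *$H(x)/4\le H(x')\le4H(x)$ for $x'\in\mathcal E(x,r)$.*

(c) *$\int_{B_3}\det H\le Ct^{-k}$ and $\int_{B_3}\operatorname{tr}H\le Ct^{-1}$.*

(d) *For $x\in B_2$, $F$ is within $Ct\log(1/t)$ of an affine function on $\mathcal E(x,r)$.*

(e) *For $0<s\le r$ and $\phi\ge0$, $\ c\int\phi\le\int(\operatorname{av}_{\mathcal E(x,s)}\phi)\,dx\le C\int\phi$.*

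**Proof.** (a) Give $p$ the density proportional to the integrand in (3), and let $\bar p=p-Ep$. This density is log-concave with bounded support. Differentiation gives $H=t^{-2}E\bar p\bar p^T+t^{-1}I$. By Cauchy–Schwarz and (F1),

$$
|D^3\Phi(x)[h,w,w]|=t^{-3}|E(h^T\bar p)(w^T\bar p)^2|\le C_0\|h\|_x\|w\|_x^2 .
$$

(b) Let $0<\|h\|_x\le r$. By (a), the derivative of $1/\|h\|_{x+sh}$ in $s$ is at most $C_0/2$ in absolute value. Thus $\|h\|_{x+sh}\le2r$ for $0\le s\le1$. By (a) again, the derivative of $\log\|w\|_{x+sh}^2$ is at most $2C_0r=1<\log4$ in absolute value.

(c) The map $\nabla\Phi$ is injective and sends $B_3$ into a ball of radius $24/t$. The first bound follows by change of variables and the second by the divergence theorem.

(d) For $x'\in B_3$ we have $p^Tx'-F^*(p)\le F(x')$, with equality at a subgradient $p_0$, where $|p_0|\le20$. The left side is 6-Lipschitz in $p$. Restricting the integral to $|p-p_0|\le t$ for the lower bound yields

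$$
\big|t\Phi(x')-|x'|^2/2-F(x')\big|\le Ct\log(1/t).
$$

On $\mathcal E(x,r)\subset B_3$, the Hessian of $t\Phi-|\cdot|^2/2$ lies between $0$ and $4tH(x)$. That function is therefore within $2t$ of its tangent plane at $x$.

(e) By Fubini's theorem, the middle integral gives $\phi(x')$ the weight $\int1\{x'\in\mathcal E(x,s)\}|\mathcal E(x,s)|^{-1}dx$. By (b), the set of $x$ in this integral contains $\mathcal E(x',s/2)$ and is contained in $\mathcal E(x',2s)$. On that set $|\mathcal E(x,s)|$ is comparable to $|\mathcal E(x',s)|$. ∎

The pilot needs to be accurate in a norm stronger than $L^2$, because its error will be weighted by powers of $\tau$.

**Lemma 2.** *With $t=N^{-2/(k+4)}$, $\ E\|\hat q-q\|_{k+4}^4\le Ct^4(\log N)^8$.*

**Proof.** Put $\Delta=\hat q-q$, so that $|\Delta|\le1$. The family $\mathcal F$ has at most $N^C$ members. By (A.1), Bernstein's inequality and a union bound, the criterion in (2) evaluated at $q$ is at most $C$ with probability at least $1-N^{-2}$. We work on this event.

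The criterion is then at most $C$ at the point of $\mathcal S_N$ nearest to $q$, and hence at $\hat q$. Every ellipsoid in $B_3$ differs from a member of $\mathcal F$ by a set of volume at most $1/N$. Thus

$$
\Big|\int_{\mathcal E}\Delta\Big|\le C\big(\sqrt{\lambda|\mathcal E|}+\lambda\big)\quad\text{for all ellipsoids }\mathcal E\subset B_3. \tag{A.2}
$$

Fix $s\in[1/N,1/2]$, and apply Lemma 1 to $F_0+\hat F$ with $s$ in place of $t$. Let $x\in B_1$ and $\mathcal E=\mathcal E(x,r)$. By part (d), the symmetric second differences of $F_0+\hat F$ about $x$ are at most $Cs\log N$ on $\mathcal E$. Those of $F_0$ and $\hat F$ are non-negative, so each obeys the same bound. Since $\Delta=F_0-\hat F$ and $\mathcal E$ is symmetric about $x$,

$$
|\Delta(x)-\operatorname{av}_{\mathcal E}\Delta|\le Cs\log N.
$$

If $|\mathcal E|\ge\lambda/s^2$, then (A.2) gives $|\Delta(x)|\le C_1s\log N$. Otherwise $\det H_{F_0+\hat F,s}(x)\ge cs^4/\lambda^2$. Part (c) and Markov's inequality now give

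$$
\big|\{x:|\Delta(x)|>C_1s\log N\}\big|\le C\lambda^2s^{-k-4}.
$$

Integrating over the levels,

$$
\int|\Delta|^{k+4}\le C\lambda^{k+4}+C(\log N)^{k+4}\lambda^2\int_{1/N}^{1/2}\frac{ds}{s}\le CN^{-2}(\log N)^{k+7}.
$$

Hence $\|\Delta\|_{k+4}\le Ct(\log N)^2$. The complementary event contributes at most $CN^{-2}\le Ct^4$ to the expectation. ∎

Until the end of the proof of Theorem 1, $H$ and its ellipsoids are those used in (4). Lemma 1 gives $1\le\tau\le C/t$ and $\int_{B_3}\tau\le C$. Since $\beta<k/(2k+12)$, we have $\sup_xb(x)\to0$, uniformly in the pilot.

Put $A\phi(x)=\int\kappa(x,x')\phi(x')dx'$. The operator $A$ reproduces affine functions. Define

$$
m(x)=\frac{\{\operatorname{tr}H(x)\}^{1/2}}{b(x)},\qquad
\bar\kappa(x,x')=\frac{1\{x'\in\mathcal E(x,b(x))\}}{|\mathcal E(x,b(x))|}.
$$

By Lemma 1(a), the derivative of $M$ in direction $h$ lies between $\pm C\|h\|_xM(x)$. Differentiating $\kappa$ gives the first two bounds in

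$$
\kappa\le C\bar\kappa,\qquad|\nabla_1\kappa|+|\nabla_2\kappa|\le Cm(x)\bar\kappa(x,x'),\qquad\int\bar\kappa(x,x')\,dx\le C. \tag{A.3}
$$

Where $\bar\kappa(x,x')>0$, the values of $H$, $b$ and $m$ at $x$ and $x'$ are comparable by Lemma 1(b), and $x\in\mathcal E(x',Cb(x'))$. This gives the third bound. By Schur's test, the operator with kernel $\bar\kappa$, the operator $A$ and its adjoint $A^*$ are bounded on $L^2$.

**Lemma 3.** *For $x\in B_2$ let $\eta(x)=t\log(1/t)+\operatorname{av}_{\mathcal E(x,r)}|\hat q-q|$ and $\mathcal E'=\mathcal E(x,r/4)$. For $w\in\{u,v\}$, with $\eta,b,H$ evaluated at $x$,*

$$
\begin{aligned}
&\sup_{\mathcal E'}|w-Aw|\le C\eta b, &&\sup_{\mathcal E'}\big(|\nabla w-A\nabla w|+|\nabla(w-Aw)|\big)\le C\eta(\operatorname{tr}H)^{1/2},\\
&\operatorname{av}_{\mathcal E'}|w-Aw|\le C\eta b^2, &&\operatorname{av}_{\mathcal E'}|\nabla w-A\nabla w|\le C\eta b(\operatorname{tr}H)^{1/2}.
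\end{aligned}
$$

**Proof.** Use the coordinates $\xi=H(x)^{1/2}(x'-x)/r$, which map $\mathcal E(x,r)$ to $B_1$ and $\mathcal E'$ to $B_{1/4}$. A gradient in the original coordinates has norm at most $C(\operatorname{tr}H)^{1/2}$ times that of the gradient in $\xi$.

By Lemma 1(d), the mean absolute distance on $B_1$ between $F_0$ and some affine function is at most $C\eta$. By (F2), the symmetric second differences of $F_0$ about $0$ are at most $C\eta$ on $B_{1/2}$. For $i=1,2$ and a subgradient $p_i$ of $F_i$ at $0$, convexity gives, on $B_{1/2}$,

$$
0\le F_i(\xi)-F_i(0)-p_i^T\xi\le F_i(\xi)+F_i(-\xi)-2F_i(0)\le C\eta .
$$

The quadratic $|x'|^2/2$ has Hessian at most $tI$ in the new coordinates. By (F2), $w$ is therefore an affine function plus a function $\tilde w$ whose Lipschitz constant and Hessian total variation on $B_{1/3}$ are at most $C\eta$. The affine part cancels in all the quantities to be bounded.

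For $x'\in\mathcal E'$, the kernel $\kappa(x',\cdot)$ becomes a probability density that is symmetric about its center, bounded by $Cb^{-k}$, and supported within distance $Cb<1/12$ of the center. The Lipschitz bound then controls $w-Aw$ and $\nabla w-A\nabla w$ as stated. In the original coordinates,

$$
\nabla A\tilde w(x')=\int\nabla_1\kappa(x',x'')\{\tilde w(x'')-\tilde w(x')\}dx'',
$$

which is at most $Cm\eta b=C\eta(\operatorname{tr}H)^{1/2}$ by (A.3). This completes the first line.

For $|h|\le Cb$, the Hessian bound gives

$$
\int_{B_{1/4}}|\tilde w(\xi+h)+\tilde w(\xi-h)-2\tilde w(\xi)|d\xi\le C\eta b^2,\qquad
\int_{B_{1/4}}|\nabla\tilde w(\xi+h)-\nabla\tilde w(\xi)|d\xi\le C\eta b.
$$

Use the symmetry of the kernel for $w-Aw$, bound the kernel by $Cb^{-k}1(|h|\le Cb)$, and integrate over $h$. This gives the second line. ∎

**Proof of Theorem 1.** Condition on the first half of the sample. Write $\|\eta\|$ for the norm in $L^{k+4}(B_2)$. Jensen's inequality, Lemma 1(e) and Lemma 2 give $E\|\eta\|^4\le Ct^4(\log N)^8$. Hölder's inequality and $\int_{B_2}\tau\le C$ give

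$$
\int_{B_2}\eta^2\tau^{a}\le C\|\eta\|^2\qquad\text{for }a\le\frac{k+2}{k+4}.
$$

The quantities in Lemma 3 vanish on $\mathcal E(x,r/4)$ when $x\notin B_2$. Lemma 1(e) therefore turns the local bounds into bounds on integrals over $\mathbb R^k$. We treat in turn the three terms of the Hoeffding decomposition.

*Bias.* As an operator, $I-\Gamma=(I-A^*)(I-A)$. Integration by parts gives the conditional means

$$
ET_\delta=\int v\nabla u-\int(\nabla u-A\nabla u)(v-Av),\qquad ET_\vartheta=\int u^2-\int(u-Au)^2. \tag{A.4}
$$

In each remainder, bound one factor by its supremum and the other by its average. We have $2\beta+\frac12=\frac{k+2}{k+4}$ and $3\beta\le\frac{k+2}{k+4}$. The two remainders are thus at most

$$
C\int_{B_2}\eta^2b^2(\operatorname{tr}H)^{1/2}\le Cb_0^2t^{-1/2}\|\eta\|^2,\qquad C\int_{B_2}\eta^2b^3\le Cb_0^3\|\eta\|^2 .
$$

Since $b_0^2t^{3/2}=N^{-\rho_\delta}$ and $b_0^3t^2=N^{-\rho_\vartheta}$, their mean squares are at most $C(\log N)^8N^{-2\rho_\delta}$ and $C(\log N)^8N^{-2\rho_\vartheta}$.

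*Degenerate term.* By (A.3), $\Gamma(x,\cdot)$ is supported in $\mathcal E(x,Cb(x))$, and

$$
|\Gamma(x,\cdot)|+|\nabla_1\Gamma(x,\cdot)|/m(x)\le C/|\mathcal E(x,b(x))|.
$$

Put $h_N=b_0t^{1/2}=t^{(k+3)/(k+6)}$. By (A.1), Cauchy–Schwarz and Lemma 1(c), the degenerate term of $T_\delta$ has second moment at most

$$
\frac C{N^2}\int_{B_1}m^2b^{-k}(\det H)^{1/2}\le\frac{C}{N^2h_N^{k+2}}\Big(\int_{B_1}\tau^{2-2(k+2)\beta}\Big)^{1/2}.
$$

Here $N^{-2}h_N^{-k-2}=t^{(5k+18)/(k+6)}=N^{-2\rho_\delta}$. For $k\ge3$ we have $(k+2)\beta\ge1/2$, so the last integral is bounded.

For $k=1,2$, use $\tau\le C/t$. The bound becomes $Ct^{23/7-7/20}$ and $Ct^{7/2-1/6}$, respectively. Both are $O(N^{-1-c})$, because $N^{-1}$ equals $t^{5/2}$ and $t^3$ in the two cases.

For $T_\vartheta$ the corresponding bound is, for every $k$,

$$
CN^{-2}\int_{B_1}b^{-k}(\det H)^{1/2}\le CN^{-2}h_N^{-k}=CN^{-2\rho_\vartheta}.
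$$

*Linear term.* For $T_\delta$ this is the centered sample mean of $V_i(\Gamma\nabla u)(\bar x_i)-U_i\nabla(\Gamma v)(\bar x_i)$. For $T_\vartheta$ it is that of $2U_i(\Gamma u)(\bar x_i)$. We show that $\Gamma$ may be replaced by the identity.

By (A.3), $\|\nabla A^*\phi\|_2\le C\|m\phi\|_2$. The factorization of $I-\Gamma$ and Lemma 3 give

$$
\|(I-\Gamma)\nabla u\|_2^2+\|\nabla(I-\Gamma)v\|_2^2+\|(I-\Gamma)u\|_2^2\le C\int_{B_2}\eta^2\operatorname{tr}H\le Ct^{-1-2/(k+4)}\|\eta\|^2 .
$$

The expectation of the right side is at most $Ct^{(k+2)/(k+4)}(\log N)^4$. By (A.1), the replacement costs $O(N^{-1-c})$ in mean square.

*Return to the original scale.* Let $\tilde f(x)=\chi(x/R)f(x)$. Change of variables and integration by parts give

$$
2R^{k+9}\int v\nabla u=\int\tilde f^2\nabla g,\qquad R^{k+10}\int u^2=\int\tilde f^2 .
$$

Also,

$$
\begin{aligned}
2R^{k+9}\{V_i\nabla u(\bar x_i)-U_i\nabla v(\bar x_i)\}&=2\chi(\bar x_i)\{\tilde f(x_i)\nabla g(x_i)-(y_i-g(x_i))\nabla\tilde f(x_i)\},\\
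2R^{k+10}U_iu(\bar x_i)&=2\chi(\bar x_i)\tilde f(x_i).
\end{aligned}
$$

When $|x_i|\le R/2$, these equal $\psi_\delta(z_i)+2\delta$ and $\psi_\vartheta(z_i)+2\vartheta$. All four expressions are bounded by $C(1+|y_i-g(x_i)|)$, and $\Pr(|x_i|>R/2)$ decreases faster than any power of $N$. The truncation is thus negligible in both the targets and the linear terms.

The powers of $R$ contribute only powers of $\log N$. Combining the two halves proves the displayed bounds. Finally, $\rho_\delta>1/2$ exactly when $k^2<12$, and $\rho_\vartheta>1/2$ exactly when $k^2-4k<24$. Parts (a)–(c) follow, using the central limit theorem. ∎

We turn to the lower bounds, with $k\ge2$. The building block is a rounded kink of width $\gamma\le1/4$, whose curvature leaves room for an oscillation of either sign.

Let $\varphi\ne0$ be the $k$th derivative of a smooth function supported in $(-1,1)$, scaled so that $|\varphi''|,|\varphi'''|\le1/6$. For a unit vector $e$, write $x_\perp=x-(e^Tx)e$ and define

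$$
\begin{aligned}
a_0(x)&=\chi(x)\big\{\sqrt{\gamma^2+(e^Tx)^2}-c_\gamma\big\},\\
a_1(x)&=\gamma\,\varphi(e^Tx/\gamma)\,\chi(4x_\perp),\qquad a_2(x)=\gamma\,\varphi'(e^Tx/\gamma)\,\chi(4x_\perp).
\end{aligned}
$$

The bounded constant $c_\gamma$ makes $\int a_0=0$. Let $e$ be uniform on the spherical cap $\{e_1\ge1/2\}$, and let $\zeta$ be independent of $e$ and uniform on $B_{1/4}$.

**Lemma 4.** *Uniformly in $\gamma$:*

(a) *Each $a_i$ has integral zero and $|a_i|+|\nabla a_i|\le C$. For $i=1,2$ and $|s|\le2$, $D^2(a_0+sa_i)\ge-C$.*

(b) *For positive constants $c_1,c_2,c_3$, $\ \|a_i\|_2^2=c_i\gamma^3$ for $i=1,2$, and $\int a_2\,\partial_1a_1=c_3e_1\gamma^2$.*

(c) *For $i=1,2$ and every non-random $\phi\in L^2$, $\ E\big(\int a_i(x-\zeta)\phi(x)dx\big)^2\le C\gamma^{k+3}\|\phi\|_2^2$.*

**Proof.** (a) Only the curvature bound needs an argument. Put $\xi=e^Tx/\gamma$. Up to a bounded matrix, the Hessian of $a_0+sa_1$ is

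$$
\gamma^{-1}\big\{\chi(x)(1+\xi^2)^{-3/2}+s\varphi''(\xi)\chi(4x_\perp)\big\}ee^T.
$$

Where the second term is non-zero, $\chi(x)=1$ and $(1+\xi^2)^{-3/2}>1/3$. The expression in braces is therefore non-negative. For $a_2$, replace $\varphi''$ by $\varphi'''$.

(b) Integrate separately along $e$ and its orthogonal complement. The term in which $\partial_1$ falls on $\chi(4x_\perp)$ vanishes because $\int\varphi\varphi'=0$.

(c) The Fourier transform $\hat a_i$ factors in the same way, and

$$
|\hat a_i(\nu)|^2\le C\gamma^4\min(1,\gamma|\nu|)^{2k}(1+|\nu_\perp|)^{-2k}.
$$

Since $\Pr(|\nu_\perp|\le s)\le C(s/|\nu|)^{k-1}$, the last factor has expectation at most $C|\nu|^{1-k}$. Also $\min(1,\gamma|\nu|)^{2k}\le(\gamma|\nu|)^{k-1}$. Hence $E|\hat a_i(\nu)|^2\le C\gamma^{k+3}$ for all $\nu$. The density of $\zeta$ is bounded, so Plancherel's theorem bounds the expectation in (c) by $C\int E|\hat a_i|^2|\hat\phi|^2$. ∎

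For binary $y$, put $G=fg$. The joint density is $p(x,1)=G(x)$ and $p(x,0)=f(x)-G(x)$, which is linear in $(f,G)$. Start from the distribution $P_0$ given by

$$
f_0(x)\propto\exp\{-1/(1-|x|^2)\}1(|x|<1),\qquad g_0(x)=\tfrac13\sqrt{1+|x|^2},\qquad G_0=f_0g_0 .
$$

For $\ell\le1/2$, place $J\asymp\ell^{-k}$ disjoint balls of radius $\ell$ in $B_{1/2}$, and call them cells. Give each cell its own parameter $\omega=(e,\zeta,\sigma_1,\sigma_2)$, with $\sigma_i=\pm1$. On the cell with center $x_j$, evaluate the $a_i$ at $(x-x_j)/\ell-\zeta$ and set

$$
\begin{aligned}
\text{for }\delta:&\quad f=f_0-\epsilon\ell^2(a_0+\sigma_1a_1), &&G=G_0+\epsilon\ell^2(a_0+\sigma_2a_2);\\
\text{for }\vartheta:&\quad f=f_0-\epsilon\ell^2\{a_0+(\sigma_1+\sigma_2)a_1\}, &&G=G_0 .
\end{aligned} \tag{A.5}
$$

Outside the cells, $f=f_0$ and $g=g_0$.

These distributions belong to $\mathcal P_*$ for a small fixed $\epsilon$ and $L\ge L_0(k)$. Indeed, by Lemma 4(a) the perturbations integrate to zero and are $O(\epsilon)$ together with their gradients. Moreover $D^2(f-f_0)\le C\epsilon$ and $D^2(G-G_0)\ge-C\epsilon$. On $B_{1/2}$ we thus have $f\ge c$, $\ 1/4<g<1/2$, and

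$$
\begin{aligned}
D^2\log f&\le D^2\log f_0+C\epsilon I<0,\\
fD^2g&=D^2G-gD^2f-\nabla f\nabla g^T-\nabla g\nabla f^T\ge f_0D^2g_0-C\epsilon I>0 .
\end{aligned}
$$

Define two priors $\Pi_\pm$ under which the cells are independent. In each cell $(e,\zeta)$ is distributed as above, $\sigma_1$ is an independent fair sign, and $\sigma_2=\pm\sigma_1$.

Consider the first coordinate $\delta_1=-2\int G\,\partial_1f$, and $\vartheta=\int f^2$. Each differs from its value at $P_0$ by a sum over cells. Only the terms in $\sigma_1\sigma_2$ have different means under the two priors. By Lemma 4(b),

$$
\begin{aligned}
E_+\delta_1-E_-\delta_1&=4J\epsilon^2\ell^{k+3}E\int a_2\,\partial_1a_1\ge c\ell^3\gamma^2,\\
E_+\vartheta-E_-\vartheta&=4J\epsilon^2\ell^{k+4}\|a_1\|_2^2\ge c\ell^4\gamma^3 .
\end{aligned} \tag{A.6}
$$

Each cell contributes $O(\ell^{k+2})$; for the term $G_0\,\partial_1(f-f_0)$, integrate by parts first. The prior standard deviations of $\delta_1$ and $\vartheta$ are therefore $O(\ell^{(k+4)/2})$.

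**Lemma 5.** *Let $\ell=N^{-1/(k+4)}$, and observe a Poisson process with intensity $2Np$. Let $Q_\pm$ be the laws of its restriction to one cell, mixed over $\Pi_\pm$. In both cases of (A.5),*

$$
\int\big(\sqrt{dQ_+}-\sqrt{dQ_-}\big)^2\le C\gamma^{k+6}.
$$

**Proof.** Put $n=2N$. Integrals are over the product of the cell with $\{0,1\}$. On this set $c\le p_\omega\le C$, and $\mu=\int p_\omega$ does not depend on $\omega$.

In this proof, $E$ treats $\sigma_1,\sigma_2$ as independent fair signs, and a bar denotes an independent copy. On configurations of $j$ points, $Q_\pm$ has density

$$
e^{-n\mu}\frac{n^j}{j!}E\Big[(1\pm\sigma_1\sigma_2)\prod_{i\le j}p_\omega(z_i)\Big].
$$

Let $\tilde p=\exp(E\log p_\omega)$ and $d_\omega=p_\omega-\tilde p$. Jensen's inequality gives $E\prod_ip_\omega(z_i)\ge\prod_i\tilde p(z_i)$. Summing over $j$, the quantity in the lemma is at most

$$
\begin{aligned}
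\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}
&\le2e^{-n\mu}E\Big[\sigma_1\sigma_2\bar\sigma_1\bar\sigma_2\exp\Big(n\int\frac{p_\omega p_{\bar\omega}}{\tilde p}\Big)\Big]\\
&=2e^{n(\mu-\int\tilde p)}E\Big[\sigma_1\sigma_2\bar\sigma_1\bar\sigma_2\exp\Big(n\int\frac{d_\omega d_{\bar\omega}}{\tilde p}\Big)\Big].
\end{aligned}
$$

As $\omega$ varies, $p_\omega$ changes by $O(\ell^2)$. Hence $d_\omega=O(\ell^2)$ and $Ep_\omega-\tilde p=O(\ell^4)$. Since $n\ell^{k+4}=2$, the factor in front of the last expectation is bounded.

Write $d_\omega=d_0+\sigma_1d_1+\sigma_2d_2$, where the $d_i$ depend on $\omega$ only through $(e,\zeta)$. With $\sigma_0=\bar\sigma_0=1$, the exponent is

$$
\sum_{i,j=0}^2\sigma_i\bar\sigma_jX_{ij},\qquad X_{ij}=n\int d_i\bar d_j/\tilde p,\qquad |X_{ij}|\le C.
$$

Put $S=\sum_{i,j\ge1}|X_{ij}|$ and $S'=\sum_{i\ge1}(|X_{i0}|+|X_{0i}|)$. Factor out $e^{X_{00}}$, expand the remaining exponential, and average over the signs. A monomial survives only if it contains all four signs. Each factor counted in $S$ supplies two signs, and each factor counted in $S'$ supplies one. The average is therefore at most

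$$
C(S^2+SS'^2+S'^4)\le C(S^2+S'^4).
$$

Now rescale the cell to $B_1$, and apply Lemma 4(c) to one copy conditionally on the other. Together with Lemma 4(b), this gives $ES^2\le C\gamma^{k+3}\gamma^3$ and $ES'^2\le C\gamma^{k+3}$. By Cauchy–Schwarz and Lemma 4(b), $S'^2\le C\gamma^3$ always. Hence $ES'^4\le C\gamma^{k+6}$ as well. ∎

**Proof of Theorem 2.** The bound $cN^{-1/2}$ follows for every $k$ from two-point comparisons with $P_0$. For $\delta$, add $N^{-1/2}x_1$ to $g_0$. For $\vartheta$, add $N^{-1/2}\phi$ to $f_0$, where $\phi$ is smooth and supported in $B_{1/2}$, with $\int\phi=0$ and $\int f_0\phi\ne0$. In each case the parameter moves by order $N^{-1/2}$, while the Kullback–Leibler divergence between the samples stays bounded.

Now suppose that the relevant exponent in (1) is below $1/2$. Take $\ell=N^{-1/(k+4)}$ and $\gamma=c_*\ell^{k/(k+6)}$. In the Poisson experiment the cells are independent under each prior, and squared Hellinger distance is subadditive over products. By Lemma 5, the squared distance between the two mixtures is at most $CJ\gamma^{k+6}\le Cc_*^{k+6}$. Choose $c_*$ so that their total variation distance is at most $1/4$.

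The gaps in (A.6) are at least $cN^{-\rho_\delta}$ and $cN^{-\rho_\vartheta}$. The prior standard deviations are $O(N^{-1/2})$, which is of smaller order. Under either prior, the parameter thus lies within a quarter of the gap from its mean with probability tending to one.

The process has at least $N$ points with probability tending to one. Apply any estimator to $N$ of them chosen at random, and select the prior whose mean is closer to the estimate. The two error probabilities of this test sum to at least $3/4$. Under one of the priors, the estimation error is therefore at least a quarter of the gap with probability at least $3/8-o(1)$. This proves the lower bounds. The final assertion follows from them and Theorem 1. ∎

**Proof of Theorem 3.** Use (A.5) with $\ell=1/2$ and a single cell. For $\delta$, consider the first coordinate. Let $\mathcal R$ be the maximal RMSE, and let $W^\circ$ be $W_N$ centered in both arguments under $P_0$. The Hoeffding decomposition gives

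$$
\mathcal R^2\ge\operatorname{Var}_{P_0}T\ge\binom N2^{-1}\|W^\circ\|^2_{L^2(P_0\times P_0)} .
$$

The mean of $T$ under $p_\omega$ is $\iint W_N\,p_\omega\otimes p_\omega$. As before, let $d_1,d_2$ be the coefficients of $\sigma_1,\sigma_2$ in $p_\omega$. Both have integral zero, so

$$
E_+T-E_-T=4\iint W^\circ\,E(d_1\otimes d_2).
$$

By Lemma 4(b), Lemma 4(c) and Cauchy–Schwarz,

$$
\|E(d_1\otimes d_2)\|_2^2=E\big[\langle d_1,\bar d_1\rangle\langle d_2,\bar d_2\rangle\big]\le C\gamma^{k+6}.
$$

The density of $P_0$ is bounded below on the cell, so $|E_+T-E_-T|\le CN\mathcal R\gamma^{(k+6)/2}$. The bias of $T$ is at most $\mathcal R$ at every $p_\omega$. Hence the gap in (A.6) is at most

$$
2\mathcal R+CN\mathcal R\gamma^{(k+6)/2}.
$$

Taking $\gamma=N^{-2/(k+6)}$ gives $\mathcal R\ge c\gamma^2$ for $\delta$ and $\mathcal R\ge c\gamma^3$ for $\vartheta$. ∎
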